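# An Entropy Law for Chain-of-Thought: Simulating Analytic Dynamics from Real-Valued Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a transformer write to its chain of thought (CoT) in order to simulate a dynamical system? We determine the leading term when the prompt is the real-valued initial state and the transformer uses exact real arithmetic. Consider a real-analytic map of a torus with an ergodic, absolutely continuous invariant measure, and let $h$ be the sum of its positive Lyapunov exponents. The task is to predict the $k$-th iterate of a random point to accuracy $2^{-ak}$, for any fixed $a>0$. For every $\gamma>0$, softmax transformers of depth $L$ and size $S$ with $L\log S=o(k)$ fail if their token CoT has at most $(h-\gamma)k$ bits. Conversely, $(h+\gamma)k$ bits suffice at polynomial size and depth $\widetilde O(\sqrt k)$.

For sufficiently large $a$ we also bound latent CoT: a real latent coordinate replaces at most $O(L\log S)$ bits. For a chaotic analytic extension of the Game of Life on $n$ cells, with one CoT step per generation, this gives a bandwidth threshold of $n/L$ up to logarithmic factors. The threshold holds at polynomial size and at depths from logarithmic to nearly linear in $k$.

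## 1 Introduction

A transformer can do a great deal of computation in one forward pass, but only one token is fed back to its first layer. Anonymous (2025) call this the *information bottleneck* of CoT. They prove that it forces long chains for one-layer transformers and for constant-depth finite-precision transformers, and that latent CoT (Hao et al., 2024) shortens these chains. They also train a model to simulate the Game of Life and observe a threshold in the latent dimension that grows with the board.

Their explanation is that every task needs a certain amount of state to be passed between steps. If so, this amount should be a property of the task. One should be able to calculate it, and it should not change when the forward pass becomes much more powerful.

**Entropy as the Cost of Token CoT.** We identify this quantity for the simulation of analytic dynamics from a real-valued initial state. It is the sum $h$ of the positive Lyapunov exponents. For volume-preserving diffeomorphisms (Pesin, 1977) and for expanding maps, $h$ is the Kolmogorov–Sinai entropy.

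Neither direction follows from source coding. The transformer can reread the exact initial state at every step, so the CoT tells it nothing new in Shannon's sense. In the other direction, a short description of the orbit helps only if a shallow network can produce it and use it. Writing out every state at working precision would cost order $k^2$ bits.

**The Capacity of a Real Coordinate.** The experiment of Anonymous (2025) varies the *dimension* of a real vector. Counting bits does not bound such a channel unless its precision is limited. We bound it by counting solutions of polynomial systems instead.

### 1.1 Our Contributions

Our transformers have $L$ layers, softmax attention and gated feed-forward blocks. They read real-valued prompts and compute exactly. Each of $T$ steps writes a token from $\mathcal V$ and $b\ge0$ real numbers, so token CoT is the case $b=0$. The size $S$ bounds all dimensions and the logarithms of the weights. Section 2 gives the details.

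**The Optimal Length of Token CoT.**

**Theorem 1.1.** *Let $\Phi$ be a real-analytic map of $\mathbb R^n/\mathbb Z^n$ with an ergodic, absolutely continuous invariant probability measure $\mu$. Let $h$ be the sum of its positive Lyapunov exponents, in bits. Fix $a,\gamma>0$, and consider predicting $\Phi^k(x)$ to accuracy $2^{-ak}$ for $x\sim\mu$, as $k\to\infty$.*

- *Token-CoT transformers with $L\log S=o(k)$ and $T\log|\mathcal V|\le(h-\gamma)k$ succeed with probability $o(1)$.*
- *For every fixed $\mathcal V$ with $|\mathcal V|\ge2$, there are token-CoT transformers with $S=\mathsf{poly}(k)$, $L=\sqrt k\,\mathsf{polylog}(k)$ and $T\log|\mathcal V|\le(h+\gamma)k$ that succeed with probability $1-o(1)$.*

No hyperbolicity is assumed. At polynomial size, the optimal rate is the same at depth $k^{0.51}$ as at depth $k^{0.99}$. It is also independent of $a$, so the lower bound applies even when the answer is far shorter than the CoT.

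**The Bandwidth of Latent CoT.** Theorem 4.1 is a non-asymptotic lower bound for any mixture of tokens and real coordinates. In Section 5 we apply it to an expanding analytic rule on $n$ cells that restricts to the Game of Life on $\{0,\frac12\}^n$.

**Theorem 1.2.** *There are absolute constants $a,C$ with the following property. Consider predicting $k$ generations of this rule to accuracy $2^{-ak}$, from a uniformly random real-valued board.*

- *If $T\log|\mathcal V|+CL(n+bT)\log S\le nk$, the success probability is at most $2^{-nk/2}$.*
- *If $1\le b\le n$ and $L\ge C\log(nk)$, some latent-CoT transformer of size $\mathsf{poly}(n,k,L)$ succeeds with probability at least $1-2^{-k}$ in $\lceil n/b\rceil\cdot\lceil Ck\log(nk)/L\rceil$ steps.*

Suppose that $L\log S\le k/(2C)$. Then token CoT needs $\Omega(nk)$ bits whatever the depth. At polynomial size and $L\ge C\log(nk)$, latent CoT needs $\widetilde\Theta(nk/(bL))$ steps. Extra depth therefore shortens latent CoT in proportion, while the token lower bound stays the same.

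**Scope.** The lower bounds use real-valued prompts and the absence of rounding operations. They do not apply when the input is supplied digit by digit, and they say nothing about the discrete Game of Life. On binary inputs our model simulates circuits of depth about $L$ (Lemma A.1), so comparable bounds there would be major circuit lower bounds. We leave open constant accuracy, and whether rate $h$ is attainable in general below depth $\sqrt k$.

### 1.2 Additional Related Works

**Lower Bounds for CoT.** Other bounds on CoT length treat one layer (Peng et al., 2024), hard attention (Amiri et al., 2025), or a bounded-communication abstraction (Tomlinson et al., 2026). Chen et al. (2024) treat narrow multi-layer transformers without CoT, and Xu & Sato (2025) compare token and latent reasoning through complexity classes. These works use discrete prompts, so their models are incomparable with ours. From Anonymous (2025) we take the first step of both lower bounds: once the CoT is fixed, the whole run is one shallow computation.

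**Depth Separations from Dynamics.** Telgarsky (2016) used an iterated map to separate depths, and Chatziafratis et al. (2020) asked for a general connection with topological or metric entropy. The closest result is due to Bu et al. (2020). They bound the size of networks that uniformly approximate an interval map in terms of its topological entropy. We work in any dimension and on random inputs, allow CoT, and obtain matching constants. Gonzalez et al. (2025) parallelize systems whose largest Lyapunov exponent is negative. Our result measures the feedback needed when some exponents are positive.

**Data-Rate Theorems.** In control theory, entropy governs the channel rate needed by a controller or observer that cannot see the state (Nair et al., 2004; Matveev & Pogromsky, 2016). Our construction borrows their predictive coding. It also uses Nievergelt's (1964) idea of preparing local propagators in parallel. The lower bound needs a different argument, because our transformer does see the state.

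**Algebraic Methods.** Degree arguments in complexity go back to Strassen (1973) and Ben-Or (1983). Telgarsky (2017) approximated ReLU networks by rational functions using Newman (1964). Smooth parametrizations entered dynamics through Yomdin (1987), and we use the polynomial bounds of Binyamini & Novikov (2019).

## 2 Preliminary

Logarithms are to base 2. We write $|\cdot|$ for the sup norm and $\|\cdot\|$ for the Euclidean or spectral norm. The sup distance from $y$ to $\mathbb Z^n$ is $|y|_{\mathbb T}$.

**Transformers.** A layer applies causal multi-head softmax attention and then the block
$$y\mapsto W_2\big(\mathsf{relu}(W_1y+b_1)\odot(W_3y+b_3)\big)+b_2,$$
both with residual connections. It then clips every coordinate to $[-M,M]$, where $M$ is a parameter. Plain ReLU blocks are a special case.

The prompt is $x\in[0,1)^n$. Position $i$ receives $x_i$ times a fixed vector, plus a position embedding. At step $t$, linear maps of the last top-layer state give logits and a latent vector $g_t\in\mathbb R^b$. A token $\tau_t$ is sampled from the softmax of the logits. The next position receives the sum of the embedding of $\tau_t$, a linear image of $g_t$, and a position embedding. After $T$ steps, a linear readout of the last state gives $\hat y\in\mathbb R^n$. Attention to earlier positions is unrestricted and is not charged to the CoT.

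The *size* is an integer $S\ge2$ that bounds $L$, $n+T$, $b$, $|\mathcal V|$, all widths and the number of heads. Every parameter has absolute value at most $2^S$.

A run *predicts $f(x)$ to accuracy $\varepsilon$* if $|\hat y|\le2$ and $|\hat y-f(x)|_{\mathbb T}\le\varepsilon$. When $\varepsilon=2^{-ak}$ we take $S\ge(1+a)k$ by convention.

The following lemma is proved in Appendix A.

**Lemma 2.1 (Rational surrogate).** *There is $\Delta=S^{O(L)}$ such that, for each forced token string $\tau$, every forward pass can be replaced by a rational map of $x$ and the earlier latent vectors, with these properties.*

- *Its numerators and common denominator have degree at most $\Delta$, and the denominator is positive at all real points.*
- *It depends on $\tau$ only through the tokens already written.*
- *On $[0,1]^n$, all logits and the readout of the resulting run are within $2^{-2S}$ of the true ones.*

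**Expansion of a matrix.** For an $n\times n$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_n$, put
$$J(M)=\prod_i\max(1,\sigma_i(M))=\max_{0\le j\le n}\|\wedge^jM\|.$$
We use four standard consequences of these formulas.

- $J(MN)\le J(M)J(N)$.
- $J(M+E)\le(1+\|E\|)^nJ(M)$.
- $J(M)$ is at most the sum of the absolute values of all minors of $M$, counting the empty minor as 1.
- For the Euclidean unit ball $\mathbb B$, the numbers $J(M)$ and $\mathrm{vol}(M\mathbb B+\mathbb B)$ agree up to factors depending only on $n$.

**Analytic systems.** Let $(\Phi,\mu)$ be as in Theorem 1.1, and let $F:\mathbb R^n\to\mathbb R^n$ be a lift of $\Phi$. By Kingman's subadditive ergodic theorem, for $\mu$-almost every $x$,
$$\lim_{k\to\infty}\frac1k\log J(DF^k(x))=\inf_m\frac1m\int\log J(DF^m)\,d\mu=h. \tag{1}$$
This is the only description of $h$ that we use.

**Lemma 2.2.** *There is $\Lambda\ge2$ such that, for all $w\ge1$, the first and second derivatives of $F^w$ are bounded by $\Lambda^w$ and $\Lambda^{2w}$ in either norm. Moreover, if $z$ is real, $\vartheta\le\frac12$ and $|\delta|\le\vartheta\Lambda^{-w}$, then the degree-$r$ Taylor polynomial at $z$ approximates $F^w(z+\delta)$ within $\vartheta^r$.*

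*Proof.* The first claim follows from the chain rule. Since $DF$ is periodic and analytic, $F$ extends to a strip $|\mathrm{Im}\,z|\le\theta\le1$ with some Lipschitz constant $\Lambda_0\ge2$. The complex ball of radius $\theta\Lambda_0^{-w}$ about $z$ stays in this strip for $w$ steps, and is mapped to within 1 of $F^w(z)$. Take $\Lambda\ge\Lambda_0/\theta$. By Cauchy's estimate the degree-$j$ term is at most $\vartheta^j$, and summing over $j>r$ gives the claim. □

## 3 The Entropy Law for Token CoT

This section proves the lower bound of Theorem 1.1. The matching construction is in Appendix B. Constants hidden by $\lesssim$ do not depend on $k$, and $k$ is large.

The CoT divides the inputs into cells of low algebraic complexity. We show that such a partition can determine $\Phi^k$ only if it has about $2^{hk}$ cells.

**Theorem 3.1.** *Fix $a,\gamma>0$. Let $\mathcal A$ be a family of at most $2^{(h-\gamma)k}$ disjoint subsets of $(0,1)^n$, each defined by strict polynomial inequalities whose degrees sum to $2^{o(k)}$. Choose any $y_A\in\mathbb R^n$ for each $A\in\mathcal A$. Then*
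$$\mu\Big(\bigcup_{A\in\mathcal A}\{x\in A:|F^k(x)-y_A|_{\mathbb T}\le2^{-ak}\}\Big)=o(1).$$

*Proof of the lower bound in Theorem 1.1.* Decreasing $a$ makes the task easier, so assume $a\le\gamma/(2n)$. Passing to the surrogate changes the law of the tokens by at most $2T2^{-2S}=o(1)$ in total variation.

Softmax sampling is the same as maximizing the logits after adding independent Gumbel noise. Fix the noise. Partition the inputs by the resulting token string, and then by the cube of side $2^{-ak}$ that contains the surrogate readout. Discard readouts outside $[-3,3]^n$.

There are $O(|\mathcal V|^T2^{nak})\le2^{(h-\gamma/3)k}$ cells. Up to null sets, each is defined by $O(T|\mathcal V|+n)$ strict inequalities of degree at most $\Delta=2^{o(k)}$. On success, $F^k(x)$ is within $3\cdot2^{-ak}$ of the center of the cube, modulo $\mathbb Z^n$. Apply Theorem 3.1 with $a/2$ and $\gamma/3$. □

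The same proof applies when the answer is an arbitrary function of the tokens.

The difficulty in Theorem 3.1 is that a cell may be very thin, and its image may be large only because of a negligible set of points. We cover each cell by smooth curves and argue about measure on each curve. The first lemma will show that a typical orbit does not stretch a vector greatly and then shrink it back.

**Lemma 3.2.** *For all $n\times n$ matrices $M,N$ and vectors $v$,*
$$\|Nv\|\lesssim\frac{J(M)J(N)}{J(MN)}\max(\|v\|,\|MNv\|).$$

*Proof.* Scale $v$ so that the maximum is 1. We may assume $R=\|Nv\|>1$. Let $U$ stretch the direction of $Nv$ by $R$ and fix its orthogonal complement. Then $\|MU-M\|\le1$, so $J(MU)\lesssim J(M)$.

Also $U\mathbb B\subseteq\mathbb B+N\mathbb B$, which gives
$$U(U^{-1}N\mathbb B+\mathbb B)\subseteq2(N\mathbb B+\mathbb B).$$
Taking volumes, $R\,J(U^{-1}N)\lesssim J(N)$. Now use $J(MN)\le J(MU)J(U^{-1}N)$. □

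Put $\kappa=\gamma/(5n)$ and $\eta=\min(a,\kappa,1)/10$. Fix an integer $B$ with $\Lambda^{1/B}\le2^{\eta/4}$, and let $t_i=\lfloor ik/B\rfloor$. Call $x$ *typical* if, for all $0\le i<j\le B$,
$$\big|\log J\big(DF^{t_j-t_i}(F^{t_i}x)\big)-h(t_j-t_i)\big|\le\eta k/4.$$
By (1) and invariance, typical points have $\mu$-measure $1-o(1)$. By Lemma 3.2, they satisfy
$$|DF^{t_i}(x)v|\le2^{\eta k}\max\big(|v|,|DF^k(x)v|\big)\quad\text{for all }i\text{ and }v. \tag{2}$$

The next lemma is the main step.

**Lemma 3.3 (Stretched curves rarely hit a target).** *There are constants $r\ge2$ and $c>0$ with the following property. Let $\omega:(0,1)\to\mathbb R^n$ be a $C^r$ curve with $|\omega^{(j)}|\le j!$ for $1\le j\le r$, and let $y\in\mathbb R^n$. Let $Z$ be the set of $s$ such that*
$$\omega(s)\text{ is typical},\qquad|(F^k\circ\omega)'(s)|\ge2^{\kappa k},\qquad|F^k(\omega(s))-y|_{\mathbb T}\le2^{-ak}.$$
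*Then $Z$ has Lebesgue measure at most $2^{-ck}$.*

*Proof.* Write $\omega_i=F^{t_i}\circ\omega$ and $\rho=2^{-\eta k}$. Fix $s_0\in Z\cap(2\rho,1-2\rho)$. Let $I=[s_0-\ell,s_0+\ell]$, where $\ell\le\rho$ is maximal subject to
$$|\omega_i(s)-\omega_i(s_0)|\le\rho\quad\text{for all }s\in I\text{ and }i\le B.$$
By Lemma 2.2, $\ell\ge\rho\Lambda^{-k}\ge\Lambda^{-2k}$.

*Step 1: on $I$, every $\omega_i$ is close to a polynomial of constant degree.* Let $p_0$ be the Taylor polynomial of $\omega$ at $s_0$ of degree $r-1$. Its error on $I$ is at most $\rho^r$. Obtain $p_{i+1}$ by substituting $p_i$ into the degree-$r$ Taylor polynomial of $F^{t_{i+1}-t_i}$ at $\omega_i(s_0)$.

While the errors are below $\rho$, Lemma 2.2 applies with $\vartheta=2\rho\Lambda^{k/B+1}\le2^{-\eta k/2}$. By induction, for a large enough constant $r$,
$$|p_i-\omega_i|\le(B+1)\Lambda^k2^{-r\eta k/2}\le\Lambda^{-12k}\quad\text{on }I.$$
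All the degrees are at most $D=r^{B+1}$.

For a nonzero vector polynomial $p$ of degree at most $D$, the inequalities of Markov and Remez give
$$\mathrm{diam}\,p(I)\asymp\ell\max_I|p'|, \tag{3}$$
$$\mathrm{vol}\big\{s\in I:|p(s)|\le2^{-\eta k}\max_I|p|\big\}\le4\cdot2^{-\eta k/D}\,\mathrm{vol}(I). \tag{4}$$
Markov's inequality also gives $|p_i''|\lesssim\rho\ell^{-2}\le\Lambda^{4k}$, and Lemma 2.2 gives $|\omega_i''|\lesssim\Lambda^{2k}$. Comparing difference quotients of step $\Lambda^{-6k}$ shows that $|p_i'-\omega_i'|\le1$ on $I$.

*Step 2: some $\omega_i$ moves by $\rho$.* Since $s_0\in Z$, (3) gives $\ell2^{\kappa k}\lesssim\mathrm{diam}\,p_B(I)\lesssim\rho$. Hence $\rho/\ell\gtrsim2^{10\eta k}$, and in particular $\ell<\rho$. By maximality, some $i$ has $\mathrm{diam}\,\omega_i(I)\ge\rho$. For this $i$ we have $\max_I|p_i'|\gtrsim\rho/\ell$.

*Step 3: $Z$ is sparse in $I$.* Suppose that $\mathrm{vol}(Z\cap I)>4\cdot2^{-\eta k/D}\,\mathrm{vol}(I)$. Applying (4) to $p_i'$ gives a point $s_1\in Z\cap I$ with $|\omega_i'(s_1)|\gtrsim2^{-\eta k}\rho/\ell$. The point $\omega(s_1)$ is typical, so (2) gives
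$$\max\big(|\omega'(s_1)|,|\omega_B'(s_1)|\big)\gtrsim2^{-2\eta k}\rho/\ell.$$
The right side tends to infinity and $|\omega'|\le1$, so the maximum is the second term. By (3), $\mathrm{diam}\,p_B(I)\gtrsim2^{-3\eta k}$.

On the other hand, $\omega_B(I)$ has diameter at most $2\rho$. All of $\omega_B(Z\cap I)$ is therefore close to a single point $y'\in y+\mathbb Z^n$. Thus $|p_B-y'|\lesssim2^{-10\eta k}$ on $Z\cap I$, whereas $\max_I|p_B-y'|\gtrsim2^{-3\eta k}$. This contradicts (4).

Finally, every compact subset of $Z\cap(2\rho,1-2\rho)$ has a finite cover by such intervals in which no point is covered more than twice. Hence $\mathrm{vol}(Z)\le4\rho+8\cdot2^{-\eta k/D}$, and we can take $c=\eta/(2D)$. □

To cover the cells by curves we use the following form of the Yomdin–Gromov lemma.

**Lemma 3.4 (Binyamini & Novikov, 2019, Theorem 1).** *Let $A\subseteq[0,1]^n$ be an $n$-dimensional set defined by polynomial equations and strict inequalities whose degrees sum to $\beta$. For every $r$, the set $A$ is covered by the images of $\mathsf{poly}_n(\beta)\,r^n$ maps $\phi:(0,1)^n\to A$ of class $C^r$, with $|\partial^\alpha\phi|\le\alpha!$ for all multi-indices of order at most $r$. The maps are semialgebraic of complexity $\mathsf{poly}_n(\beta,r)$.*

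*Proof of Theorem 3.1.* Take $r$ and $c$ from Lemma 3.3. Apply Lemma 3.4 to every nonempty cell, with a constant order $r'\ge\max(r,1+2nh/c)$. This gives at most $2^{(h-\gamma)k+o(k)}$ charts. Put $j_\phi=|\det D\phi|$ and $V_\phi=\int j_\phi$.

In fixed dimension, the number of components of a semialgebraic set is polynomial in its complexity. Each fiber of $\phi$ therefore has at most $2^{o(k)}$ isolated points. Since the cells are disjoint, the area formula gives
$$\sum_\phi V_\phi\le2^{o(k)}. \tag{5}$$
On a cube of side $2^{-ck/(2n)}$, the function $\det D\phi$ is within $O(2^{-hk})$ of its Taylor polynomial of degree $r'-2$. On a cube, the maximum of a polynomial of bounded degree is at most a constant times its mean absolute value. Hence
$$\sup j_\phi\lesssim2^{ck/2}V_\phi+2^{-hk}. \tag{6}$$

Let $E$ be the set of typical points in the union in the theorem. The parameters with $j_\phi<2^{-(h-\gamma/2)k}$, taken over all charts, have images of total volume at most $2^{-\gamma k/2+o(k)}$.

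Consider any other parameter $u$ with $\phi(u)\in E$. Let $N=D\phi(u)$ and $M=DF^k(\phi(u))$. Since $J(N^{-1})=J(N)/|\det N|\lesssim1/j_\phi(u)$,
$$J(MN)\ge J(M)/J(N^{-1})\gtrsim2^{(\gamma/2-\eta/4)k}\ge2^{\gamma k/4}.$$
So $\|MN\|\gtrsim2^{\gamma k/(4n)}$, and some partial derivative of $F^k\circ\phi$ at $u$ has norm at least $2^{\kappa k}$.

Apply Lemma 3.3 on all coordinate lines. By Fubini's theorem, these parameters have measure at most $n2^{-ck}$ in each chart. Together with (5) and (6),
$$\mathrm{vol}(E)\le2^{-\gamma k/2+o(k)}+n2^{-ck}\sum_\phi\sup j_\phi\le2^{o(k)}\big(2^{-\gamma k/2}+2^{-ck/2}\big).$$
Absolute continuity gives $\mu(E)=o(1)$, and the atypical points also have measure $o(1)$. □

## 4 The Capacity of Latent CoT

Real latent vectors cannot be enumerated as tokens can. We treat them as extra unknowns in a polynomial system. The resulting bound holds for every smooth target, even if a helper chooses the tokens.

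**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $f:[0,1]^n\to\mathbb R^n$ satisfy $\|Df\|\le\Gamma$, with $Df$ being $\Gamma$-Lipschitz and $\Gamma\ge1$. Fix a transformer and $2^{-S}\le\varepsilon\le1$. Let $E$ be the set of $x$ such that $J(Df(x))\ge2^H$ and some forced token string makes the transformer predict $f(x)$ to accuracy $\varepsilon$. Then, for every integer $1\le r\le n$,*
$$\mathrm{vol}(E)\le|\mathcal V|^T\,S^{CL(n+bT)}\Big((\Gamma\sqrt\varepsilon)^r+\Gamma^{r-1}2^{-H}\Big).$$

Fix a token string. Let $Y(x)$ be the surrogate readout, and put $K=(\Delta+1)^{n+bT}$.

**Lemma 4.2.** *Let $A$ be an affine map, and let $G$ be a measurable subset of a cube of side $\varrho$. Suppose that, on $G$, each coordinate of $Y-A$ takes values in a set of measure at most $m$. Then the absolute value of each $j\times j$ minor of $D(Y-A)$ has integral at most $Km^j\varrho^{n-j}$ over $G$.*

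*Proof.* Let the minor have row set $R$ and column set $P$. Fix the input coordinates outside $P$ and a vector $v\in\mathbb R^j$. Treat $x_P,g_1,\dots,g_T$ as unknowns. Impose the $bT$ equations that define the latent vectors, and the $j$ equations $(Y-A)_R=v$. After clearing denominators, all have degree at most $\Delta+1$.

Before clearing denominators, the Jacobian block of the latent equations in the latent unknowns is triangular with unit diagonal. By the chain rule, the determinant of its Schur complement is the minor. The denominators do not vanish, so every preimage of $v$ at which the minor is nonzero gives a nondegenerate solution of the polynomial system. Bézout's theorem allows at most $K$ of these.

The area formula now bounds the integral over $x_P$ by $Km^j$. Integrate over the remaining coordinates. □

*Proof of Theorem 4.1.* We may assume $n\Gamma\sqrt\varepsilon\le1$, since otherwise the bound exceeds 1. Let $G$ be the set on which $|Y|\le3$, $|Y-f|_{\mathbb T}\le2\varepsilon$ and $J(Df)\ge2^H$.

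Divide $[0,1]^n$ into cubes $Q$ of side $\varrho\in[\sqrt\varepsilon/2,\sqrt\varepsilon]$. Let $A_Q$ be the tangent affine map of $f$ at a point of $Q$. On $Q$ we have $|f-A_Q|\le n\Gamma\varepsilon$ and $\|Df-DA_Q\|\le1$. Split $G\cap Q$ according to the $r$-th singular value of $D(Y-A_Q)$.

*Points where it exceeds 1.* At such a point, the absolute values of the $r\times r$ minors sum to more than 1. On $G\cap Q$, each coordinate of $Y-A_Q$ lies in an interval of length 8 and within $3n\Gamma\varepsilon$ of an integer. Its values thus lie in a set of measure $O(n\Gamma\varepsilon)$. Sum Lemma 4.2 over at most $4^n$ minors and $\varrho^{-n}$ cubes. These points have total volume at most
$$4^nK\cdot O(n\Gamma\sqrt\varepsilon)^r.$$

*The remaining points.* Here Weyl's inequalities give $\sigma_{i+r-1}(Df)\le\sigma_i(DY)+2$. Therefore
$$2^H\le J(Df)\le\Gamma^{r-1}3^nJ(DY).$$
Lemma 4.2 with $A=0$, $\varrho=1$ and $m=6$ gives $\int_GJ(DY)\le24^nK$. These points have volume at most $72^nK\Gamma^{r-1}2^{-H}$.

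Sum over the $|\mathcal V|^T$ token strings, and use $\Delta=S^{O(L)}$ and $n\le S$. □

**Corollary 4.3.** *In the setting of Theorem 1.1, let $a\ge2h+4\log\Lambda$. Transformers with $L\log S=o(k)$ and*
$$T\big(\log|\mathcal V|+CbL\log S\big)\le(h-\gamma)k$$
*succeed with probability $o(1)$.*

*Proof.* Take $f=F^k$, $\Gamma=\Lambda^{2k}$, $r=1$ and $H=(h-\gamma/2)k$. Then $\mathrm{vol}(E)\le2^{-\gamma k/2+o(k)}$. Conclude by (1) and absolute continuity. □

## 5 A Threshold Proportional to the Board Size

Consider a square toroidal board with $n\ge9$ cells. Let $\lambda:[0,1]^9\to[0,1]$ be the multilinear extension of the Life rule, and let $\mathcal N(i)$ be the $3\times3$ neighborhood of cell $i$. Define
$$\Phi(x)_i=20x_i+\tfrac12\lambda\big((\sin^2\pi x_j)_{j\in\mathcal N(i)}\big)\pmod1.$$
On $\{0,\frac12\}^n$ this is the Game of Life. The term $20x_i$ vanishes modulo 1 on those boards, and it is the source of the chaos elsewhere.

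The Jacobian of the second term has at most nine nonzero entries in each row and column, each at most $\pi/2$ in absolute value. Its norm is therefore below 15. All singular values of $DF$ lie in $[5,35]$, so $J(DF^k)\ge|\det DF^k|\ge2^{2nk}$ everywhere. The same sparsity shows that the derivative bounds of Lemma 2.2 hold with a constant $\Lambda$ independent of $n$.

*Proof of the lower bound in Theorem 1.2.* Apply Theorem 4.1 with
$$\Gamma=\Lambda^{2k},\qquad H=2nk,\qquad a=16\log\Lambda,\qquad r=\lceil n/(4\log\Lambda)\rceil.$$
Then $(\Gamma\sqrt\varepsilon)^r=\Lambda^{-6kr}\le2^{-3nk/2}$ and $\Gamma^{r-1}2^{-H}\le2^{-3nk/2}$. After enlarging $C$ to absorb a factor of 2, the hypothesis bounds the success probability by $2^{-nk/2}$. □

Appendix C gives the construction. Now use one CoT step per generation, as in the experiment of Anonymous (2025).

**Corollary 5.1.** *For the task of Theorem 1.2, let $T=k$ and $\log|\mathcal V|\le n/4$.*

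- *If $4CL\log S\le k$ and $b\le n/(2CL\log S)$, the success probability is at most $2^{-nk/2}$.*
- *If $L\le k$ and $4Cn\log(nk)/L\le b\le n$, a transformer of polynomial size succeeds with probability at least $1-2^{-k}$.*

Both parts follow by substitution into Theorem 1.2. In this range the critical bandwidth is $n/L$ up to logarithmic factors, although attention has access to the whole prompt throughout.

## A Transformers, Rational Maps and Networks

*Proof of Lemma 2.1.* Let $P=C'S^3$ for a large constant $C'$. Apart from the exponentials inside softmax, every number in a run has magnitude $2^{O(S)}$. On inputs of this magnitude, a layer is $2^{O(S)}$-Lipschitz.

Newman (1964) gives, for $m\ge5$, a rational function of degree $O(m)$ that approximates $|x|$ on $[-1,1]$ within $3e^{-\sqrt m}$. Its denominator is positive on $\mathbb R$. After rescaling, degree $\mathsf{poly}(S)$ approximates ReLU within $2^{-3P}$ on the required range. This also handles clipping, which is an affine combination of two ReLUs.

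Write an attention weight as $1/\sum_ie^{s_i-s_j}$. Clipping each difference to $[-P,P]$ changes the weight by at most $Se^{-P}$. Approximate this clipping as above. Then replace the exponential by a Taylor polynomial of even degree $O(P)$, accurate to $2^{-P}$ on $[-P-1,P+1]$. Such a polynomial is positive on $\mathbb R$.

Each layer is now a composition of $O(1)$ stages, each consisting of $\mathsf{poly}(S)$ rational functions of degree $\mathsf{poly}(S)$ with positive denominators. Degrees add when we take common denominators and multiply under composition. Positivity is preserved in both cases. Thus $L$ layers have degree $S^{O(L)}$.

By causality, applying the exact layers to all positions so far reproduces the cached computation. Each pass is therefore a function of $x$, the earlier tokens and the earlier latent vectors alone. A replaced layer introduces error $2^{O(S)-P}$. Over $T+1$ passes of $L$ layers this grows to at most $2^{O(S^3)-P}\le2^{-2S}$. □

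For the constructions, a *network* is a circuit whose gates take the ReLU of an affine form, or the product of two affine forms, in earlier values. Its outputs are affine forms. Networks simulate Boolean circuits exactly, convert binary numbers to reals, and select real values by multiplying them with bits.

The *history* at a step consists of $x$, the one-hot tokens and latent vectors written so far (padded with zeros), and the one-hot position.

**Lemma A.1.** *Suppose that a network of depth $D$ with $s$ gates maps histories to logits, a latent vector and a readout. Suppose that its weights, and its inputs and gate values on a given set of histories, are at most $2^s$ in magnitude. Then a transformer with $D+2$ layers and size $\mathsf{poly}(s,n,T,b,|\mathcal V|)$ has the same outputs on those histories.*

*Proof.* A gated block computes products, because $uv=\mathsf{relu}(u)v-\mathsf{relu}(-u)v$. Let each position embedding contain the one-hot position, its index and the constant 1. The first block multiplies the content of each position by the one-hot position, which places that content in a private slot. The second layer attends uniformly and multiplies the average by the index. This recovers the history. Each later layer has zero attention output and evaluates one level of the network in fresh coordinates. Choose the clipping level above all these values. □

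## B Missing Proof from Section 3

We prove the upper bound of Theorem 1.1. The tokens describe grid points, called *anchors*, that follow the orbit closely. Given the anchors, a forward pass prepares Taylor expansions for about $\sqrt k$ time windows in parallel. It then sends the exact input through them.

**Block length.** Put $\psi_m=\log J(DF^m)$, so that $0\le\psi_m\le mn\log\Lambda$. By (1), choose $m$ with $\frac1m\int\psi_m\,d\mu<h+\gamma/4$. Split $\ell$ steps into blocks of length $m$ in each of the $m$ possible alignments, and average. Subadditivity gives
$$\psi_\ell(x)\le\frac1m\sum_{i<\ell}\psi_m(\Phi^ix)+2mn\log\Lambda.$$
Let $C_0$ be any constant. By Birkhoff's theorem, a sufficiently large constant $\ell$ satisfies, with probability $1-o(1)$,
$$\sum_{j<k/\ell}\big(\psi_\ell(\Phi^{j\ell}x)+C_0\big)\le(h+\gamma/2)k. \tag{7}$$
Let $\Psi=F^\ell$. Let $w\asymp\sqrt k$ be a multiple of $\ell$, and let $\rho$ be the largest power of two that is at most $\Lambda^{-2w}$.

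**Codebooks.** Partition the torus into finitely many congruent dyadic cubes $Q$, so small that $D\Psi$ varies by at most $1/n$ on each doubled cube. With $c_Q$ the center of $Q$, set
$$\mathcal C_Q=\mathbb Z^n\cap\big(D\Psi(c_Q)[-1,1]^n+[-5,5]^n\big).$$
Comparing volumes gives $|\mathcal C_Q|\le O_n(J(D\Psi(x')))$ for every $x'$ in the doubled cube. Fix a surjection from $\mathcal V^{e_Q}$ onto $\mathcal C_Q$, with $e_Q$ minimal. Then
$$e_Q\log|\mathcal V|\le\psi_\ell(x')+C_0, \tag{8}$$
where $C_0$ depends only on $n$ and $|\mathcal V|$. This is the constant we use in (7).

**Anchors.** At times $t\le k$ divisible by $\ell$, we maintain $z_t\in\rho\mathbb Z^n\cap[-1,2]^n$ such that
$$\Phi^t(x)\equiv z_t+\delta_t\pmod{\mathbb Z^n},\qquad|\delta_t|\le\rho.$$
Each update has a real *target* $v$, and writes the codeword of an integer vector $q$ with $|q-v|\le1$.

To find $z_0$, start from $z=0$. For $i=1,\dots,\log(1/\rho)$, use the target $2^i(x-z)$ and the codebook $\{-3,\dots,3\}^n$, and add $2^{-i}q$ to $z$. This takes $O(w)$ tokens and gives $\delta_0=x-z_0$.

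Given $z_t$, let $Q$ be its cube. Compute $u\in\rho\mathbb Z^n$ with $|u-\Psi(z_t)|\le\rho$, and use the target
$$v=\big(\Psi(z_t+\delta_t)-u\big)/\rho\in D\Psi(c_Q)[-1,1]^n+[-2,2]^n.$$
Every integer vector within 1 of $v$ lies in $\mathcal C_Q$. Setting $z_{t+\ell}=u+\rho q\bmod\mathbb Z^n$ preserves the invariant. After the last anchor, the remaining tokens are dummies.

**Checkpoints and length.** The codewords are read by an automaton with an $O(w)$-bit state, which holds the stage or time, the anchor and the unfinished codeword. After every $W=\lceil C_1w\rceil$ tokens fed to this automaton, we write out its whole state. This multiplies the length by $1+O(1/C_1)$. By (7) and (8), for a large constant $C_1$ the last anchor is reached within $\lfloor(h+\gamma)k/\log|\mathcal V|\rfloor$ tokens with probability $1-o(1)$.

**The Boolean part of a pass.** On a fixed box, an analytic function is within $2^{-P}$ of a polynomial of degree $O(P)$ with $\mathsf{poly}(P)$-bit coefficients. Since $F$ is a linear map plus a periodic one, Boolean circuits evaluate $F$ to $\mathsf{poly}(k)$ bits in polynomial size and polylogarithmic depth. The same bounds hold for one transition of the automaton.

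Starting from all checkpoints in parallel, a circuit of depth $W\,\mathsf{polylog}(k)$ therefore recovers every past state, and hence every anchor.

For each anchor and each $s\le w$, the circuit also computes the Taylor coefficients of $F^s$ up to degree $r=\lceil C_2k\rceil$, to $\mathsf{poly}(k)$ bits. Finite differences of step $2^{-\mathsf{poly}(k)}$ suffice, because Cauchy's estimate bounds the relevant derivatives by $2^{\mathsf{poly}(k)}$. They use $(r+1)^n$ parallel evaluations of $F^s$. As $n$ is fixed, the size is polynomial and the depth is $w\,\mathsf{polylog}(k)$.

**The real part of a pass.** For anchor times $t<t'\le t+w$,
$$\delta_{t'}=F^{t'-t}(z_t+\delta_t)-z_{t'}-q',$$
where $q'$ is the integer vector nearest to $F^{t'-t}(z_t)-z_{t'}$. Their distance is at most $(\Lambda^w+1)\rho=o(1)$, so the Boolean part can find $q'$.

By Lemma 2.2, replacing $F^{t'-t}$ by its computed Taylor polynomial causes error at most $2^{1-r}$ on displacements up to $2\rho$. A network evaluates this polynomial in depth $O(\log k)$.

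Start from $\delta_0=x-z_0$ and apply these polynomials over consecutive windows, up to the current anchor. Use the identity for later windows. One more Taylor polynomial gives the current target. After the last anchor it gives the readout instead, namely $F^{k-t}(z_t+\delta_t)$ minus an integer vector within 1 of $F^{k-t}(z_t)$.

The accumulated error is $O(k\Lambda^k2^{-r})$. For large $C_2$, the computed target $\hat v$ is therefore within $\frac18$ of $v$. The readout has norm at most 2 and error at most $2^{-ak}$. This part has depth $O((k/w)\log k)$.

**Choosing tokens.** Suppose that a codeword of length $e$ has been written up to a prefix $\sigma$. Give each token $\tau$ the logit
$$-k\cdot\min\{|\hat v-q|:q\text{ has a codeword beginning with }\sigma\tau\}.$$
The codebooks have constant size, so this needs $O(1)$ more gates. Before the first token, the minimum distance is at most $\frac12$. Except with probability $2^{-\Omega(k)}$, each sampled token increases it by at most $1/(4e)$. The completed codeword thus satisfies $|q-v|\le\frac34+\frac18<1$.

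At checkpoint and dummy positions, give the required token logit $k$ and all others logit 0. A union bound over the $O(k)$ tokens shows that all are sampled as intended with probability $1-o(1)$. On such runs all values are at most $2^{\mathsf{poly}(k)}$. Lemma A.1 now gives a transformer of polynomial size and depth $\sqrt k\,\mathsf{polylog}(k)$. □

## C Missing Proof from Section 5

We prove the upper bound of Theorem 1.2. Put $\zeta=2^{-k}/(2n(k+1))$. For uniform $\theta\in[0,1)$, the probability that some coordinate of $x,\Phi(x),\dots,\Phi^k(x)$ is within $\zeta$ of $\theta$ modulo 1 is at most $2^{-k}$. Fix a $\theta$ for which this bound holds over the random board, and consider a board outside this event.

A network performs one generation in two stages.

1. It evaluates a polynomial approximation of the nine-variable local rule on $[-2,2]^9$. Degree $O(k+\log n)$ gives error at most $35^{-k-1}\min(\zeta/2,2^{-ak})$.
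2. It reduces each value modulo 1 into $[\theta-1,\theta]$. The values are bounded, so a constant number of ReLU ramps does this exactly at distance at least $\zeta/2$ from $\theta+\mathbb Z$.

The lifted rule is 35-Lipschitz in the sup norm. By induction, the error over $k$ generations stays below $\min(\zeta/2,2^{-ak})$, and every reduction is correct. One generation has depth $O(\log(nk))$ and size $\mathsf{poly}(n,k)$.

By Lemma A.1, an $L$-layer pass can select the last complete board in the history and advance it by $\Omega(L/\log(nk))$ generations, stopping at generation $k$. It writes $b$ cells of the result as its latent vector. After $\lceil n/b\rceil$ passes the new board is complete. At most $\lceil Ck\log(nk)/L\rceil$ such rounds reach generation $k$, and the readout returns that board. □
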